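# Removing the Round-Trip Bias from Congestion Control without a Bound on the Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In congestion control, the flows that share a network receive feedback after very different round-trip times. A source can keep the network stable by scaling down its response according to its own round-trip time, but the network then maximizes the wrong objective. The remedy of Paganini, Wang, Doyle and Low requires a known bound on all round-trip times, and its stability proof is for the linearized network. This paper removes the bound. In analogy with normalized averaging in federated optimization, we let each source respond to a normalized average of past prices, with weights computed from its own parameters. For every topology and all constant delays, the rates of the nonlinear system converge to the true optimum. Convergence is local when prices are queueing delays, and global when each link scales its gain by the peak rates of its flows. We also show that, among linear price filters, the number of state variables needed is logarithmic in the source's loop gain.

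## 1 Introduction

Congestion control [1, 2] is a distributed method for dividing link capacities among flows. Each link turns its excess load into a price, and each source sets its rate from the sum of the prices on its route. The rates should settle at the allocation that maximizes total utility. No participant knows the whole network, and links keep no record of individual flows.

**Heterogeneity in Round-Trip Times.** A source sees the effect of its own action one round-trip time (RTT) later. RTTs on a single link can differ by orders of magnitude. A source that reacts strongly to old prices destabilizes the links it uses, so sources with long RTTs must react more weakly.

**Scaling by the RTT Changes the Objective.** The scalable dual law of Paganini, Wang, Doyle and Low [3] divides each source's response by its RTT. This gives linear stability in every network, but the equilibrium then depends on the RTTs. Section 3 shows that such scaling can starve one of two sources with identical utilities.

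**The Need for a Design without a Shared Time Scale.** A second law in [3] restores the intended utilities through a slow correction. Its time scale is common to all sources and comes from a known bound on the RTTs. One long path therefore slows the correction everywhere, and a path exceeding the bound voids the guarantee. To our knowledge, the following question has remained open:

*If links only integrate their excess load, can sources reach the optimum for utilities of their choice, on every network, knowing only their own utility, route length and RTT?*

**Proposed Framework Separating Equilibrium from Stability.** We take our description of the bias from Wang, Liu, Liang, Joshi and Poor [4]. They write a federated client's update as a weighted sum of gradients and observe that the total weight determines which objective is optimized. They call the resulting bias *objective inconsistency* and remove it by normalizing the weights. In Section 4 we treat a source's past prices in the same way. The mass of its weighting kernel determines the objective, while the shape of the kernel remains free. We give conditions on the shape that ensure global convergence.

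**Proposed Normalized Price Averaging.** Section 5 answers the question affirmatively. Each source weights a price of age $t$ by $t^{-1/2}e^{-t/\theta}$, normalizes, and chooses $\theta$ from its own parameters. Section 6 gives an implementation with logarithmically many state variables and a matching lower bound.

## 2 System Model and Prior Work

**The Fluid Model.** There are finitely many links $l$, with capacities $c_l>0$, and finitely many sources $r$. Source $r$ uses $M_r\ge1$ links, written $l\in r$, and has peak rate $X_r$. The goal is
$$
\max\ \sum_r U_r(x_r)\quad\text{subject to}\quad \sum_{r\ni l}x_r\le c_l,\qquad 0<x_r\le X_r. \tag{1}
$$
Each $U_r$ is increasing, strictly concave and differentiable, with $U_r'(0+)=\infty$. The *demand* at price $q\ge0$ is
$$D_r(q)=\arg\max_{0<x\le X_r}\{U_r(x)-qx\}.$$
Problem (1) has a unique solution $x^*$ and at least one multiplier vector $p^*\ge0$. These satisfy $x_r^*=D_r(\sum_{l\in r}p_l^*)$, with $p_l^*=0$ on unsaturated links.

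The forward and backward delays $f_{lr},b_{lr}\ge0$ are constant and satisfy $f_{lr}+b_{lr}=T_r>0$, the RTT of source $r$. Loads and route prices are
$$
y_l(t)=\sum_{r\ni l}x_r(t-f_{lr}),\qquad q_r(t)=\sum_{l\in r}p_l(t-b_{lr}).
$$
For $t\ge0$, link $l$ integrates its excess load with gain $\gamma_l>0$:
$$
\dot p_l=\gamma_l(y_l-c_l+z_l),\qquad p_l\ge0,\quad z_l\ge0,\quad p_lz_l=0. \tag{2}
$$
The term $z_l$ only keeps the price nonnegative. With $\gamma_l=1/c_l$, the price is a real or virtual queueing delay, as in [3].

**Linear Stability with Heterogeneous Delays.** Johari and Tan [5] and Vinnicombe [6] studied decentralized gain conditions for primal algorithms, which solve a penalized version of (1). Kelly's fair dual algorithm [7] attains exact fairness for a common family of power utilities, with link gains tuned to the average RTT of their traffic. The closest work to ours is [3], which allows general utilities and keeps the link law (2), but assumes a common RTT bound.

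**Global Stability.** Low and Lapsley [2] prove convergence of the dual algorithm when the step is small relative to the largest delay. Fan, Arcak and Wen [8] obtain robustness to delay by small-gain arguments. Global results for primal algorithms with heterogeneous delays appear in [9, 10], under conditions on the source and price functions.

**Tools from Control Theory.** Linear network stability is often certified by placing all local frequency responses in a common half-plane [3, 11, 12]. Fractional-order lags go back to Bode [13], and their approximation by geometrically spaced poles is standard [14]. Our nonlinear argument uses the multipliers of Zames and Falb [15]. We choose a fractional derivative as the multiplier because it has no time scale, so one certificate serves all RTTs.

## 3 A Case Study of the Round-Trip Bias

Consider one link with capacity $c$ and gain $1/c$. All sources have the same utility, with demand $D(q)=Xe^{-kq}$ and $X>c$. A source with RTT $T$ uses the memoryless rule $x(t)=D(m(T)q(t))$, where $m(T)>0$. The dual law of [3] has this form.

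**Lemma 1 (Stability Forces Inconsistency).** *Suppose that, for every $T$, a source alone on the link is linearly stable. Let two sources with RTTs $T_1$ and $T_2$ share the link. For fixed $T_1$, the equilibrium rate of source 1 tends to zero as $T_2\to\infty$, although $x^*=(c/2,c/2)$.*

All proofs are in the appendices. The difficulty here is that one number, $m(T)$, controls both the equilibrium and the strength of the reaction.

## 4 A General Framework for Sources with Memory

### 4.1 A Generalized Source Rule

Let $a_r$ be a nonzero finite positive measure on $[0,\infty)$ with a finite first moment. Consider the rule
$$
x_r(t)=D_r\Big(\int_{[0,\infty)}q_r(t-s)\,a_r(ds)\Big). \tag{3}
$$
As in [4], we split the kernel into two parts.

1. **Mass** $m_r=\|a_r\|_1$. At equilibrium $x_r=D_r(m_rq_r)$. The equilibrium rates therefore maximize the surrogate objective
$$\widetilde U(x)=\sum_r U_r(x_r)/m_r$$
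under the constraints of (1).
2. **Shape** $H_r(s)=m_r^{-1}\int e^{-st}a_r(dt)$. This affects the dynamics and leaves the equilibrium unchanged.

**Earlier Rules as Special Cases.** The dual algorithm of [2] uses a unit point mass at zero. The dual law of [3] uses a point mass proportional to $1/(M_rT_r)$. Both have $H_r=1$.

An *initial history* is a bounded, continuous, nonnegative price path on $(-\infty,0]$. Rule (3) applies at all times. Under Assumption 1 below, the map from prices to loads is causal and Lipschitz in the supremum norm, as is reflection at zero. Picard iteration then gives a unique global solution.

### 4.2 Convergence Analysis for Nonlinear Networks

**Assumption 1 (Price Sensitivity).** *The function $\log D_r$ is $k_r$-Lipschitz on $[0,\infty)$.*

This holds for all logarithmic and power utilities with a peak rate. For example, $U_r=w_r\log x$ has $k_r=X_r/w_r$. Define the *loop gain* of source $r$ as
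$$G_r=M_rk_rT_r.$$

**Assumption 2 (Kernel Shape).** *There is $\alpha\in(0,1)$ with the following property. For each $r$, there are $\lambda_r>0$ and a function $\nu_r\ge0$ with $\int_0^\infty\min(1,t)\nu_r(t)\,dt<\infty$ such that*
$$Z_r(s)=\int_0^\infty(1-e^{-st})\nu_r(t)\,dt$$
*satisfies*
$$
Z_r(s)H_r(s)=s^\alpha\quad(\operatorname{Re}s\ge0), \tag{4}
$$
$$
\operatorname{Re}Z_r(i\omega)\ge\lambda_r|\omega|^\alpha\min(1,|\omega|T_r)\quad(\omega\in\mathbb R). \tag{5}
$$

We call $\lambda_r$ the *damping* of the kernel and write $\sigma=\sin(\pi\alpha/2)$.

**Theorem 1 (Convergence to the Surrogate Optimum).** *Suppose Assumptions 1 and 2 hold and every link satisfies*
$$
\gamma_l\sum_{r\ni l}X_rG_r\,\frac{m_r}{\lambda_r}<2\sigma. \tag{6}
$$
*Then, from every initial history, $x(t)$ converges to the maximizer $\tilde x$ of $\widetilde U$. Moreover, $\sup_t\|x(t)-\tilde x\|$ tends to zero as the initial history tends uniformly to a multiplier vector of the surrogate problem.*

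**Discussion.** A source with a large loop gain can meet (6) by lowering its mass or by raising its damping. Only the first choice changes the objective. It remains to find kernels of unit mass and arbitrarily large damping, all with the same $\alpha$.

## 5 NPA: Proposed Normalized Price Averaging

Source $r$ sets $\theta_r=49\,G_r^2T_r$ and uses the rule
$$
\textbf{NPA:}\qquad x_r(t)=D_r\left(\frac{\int_0^\infty s^{-1/2}e^{-s/\theta_r}\,q_r(t-s)\,ds}{\int_0^\infty s^{-1/2}e^{-s/\theta_r}\,ds}\right). \tag{7}
$$
This rule is time-invariant and uses no information about other sources.

**Theorem 2 (Convergence of NPA to the True Optimum).** *Let Assumption 1 hold and let every source use (7). The following statements hold for every network and all delays.*

*(i) If $\gamma_l\le1/c_l$ for every link, the optimal rates are locally stable and attracting. That is, for every multiplier vector $p^*$ and every $\varepsilon>0$, all initial histories uniformly close enough to $p^*$ give*
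$$\sup_t\|x(t)-x^*\|\le\varepsilon\qquad\text{and}\qquad x(t)\to x^*.$$

*(ii) If $\gamma_l\le2/\sum_{r\ni l}X_r$ for every link, then $x(t)\to x^*$ from every initial history.*

**Comparison with Previous Results.** Part (i) uses the link law of [3] and removes the RTT bound. It concerns the nonlinear system, and needs neither a rank condition on the routes nor strict complementarity. Part (ii) requires each link to know a bound on the total peak rate of its own flows. In both parts, links need no information about delays or utilities.

**Flexibility in Choosing the Kernel.** For any fixed $\beta\in(0,1)$, Theorem 2 also holds with weights $s^{\beta-1}e^{-s/\theta_r}$, provided that
$$\theta_r>T_r\big(G_r/\sin^2(\pi(1-\beta)/4)\big)^{1/\beta}.$$
The memory length can thus be made nearly linear in $G_r$.

## 6 Finite-State Implementation and Its Limits

Rule (7) uses the whole price history. For a finite-state version, a source sets
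$$J=\max(0,\lceil\log_2G_r\rceil+14),\qquad \theta_j=4^jT_r,\qquad d_j=2^{J-j-3}\quad(0\le j\le J),$$
and runs
$$
x_r=D_r(u),\qquad u=\frac{q_r+\sum_jd_j\xi_j}{1+\sum_jd_j},\qquad \theta_j\dot\xi_j=u-\xi_j. \tag{8}
$$
The initial states are those produced by the initial history.

**Theorem 3 (Logarithmically Many States Suffice).** *Theorem 2 remains true when every source uses (8) in place of (7).*

For the converse, define a *filter scheme* to be a family $(h_G)_{G>0}$ of real, proper, stable rational functions with $h_G(0)=1$. A one-link source with demand $Xe^{-kq}$ and RTT $T$ filters its price by $h_{kT}(sT)$. This form says that the scheme does not depend on the units of time and rate. The condition $h_G(0)=1$ is consistency. The kernels need not be positive, and the degree of $h_G$ is the number of state variables.

**Theorem 4 (Logarithmically Many States Are Necessary).** *Consider networks with one link of gain $1/c$, at most two such sources, and constant-rate cross traffic. Suppose that, under a given filter scheme, none of their linearizations has a characteristic root with positive real part. Then*
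$$\deg h_G\ge C_1\log G-C_2\qquad\text{for all }G,$$
*where $C_1,C_2>0$ depend only on $h_1$.*

The corrected source law of [3] linearizes to a first-order filter. Theorem 4 shows that its RTT bound cannot be removed by retuning that filter, or any filter of bounded order, as a function of the source's own $k$ and $T$ in a unit-independent way.

## 7 Concluding Remarks

The round-trip bias of scalable congestion control is a form of objective inconsistency. Normalizing each source's price kernel removes it, and a power-law shape keeps the network stable without a shared time scale.

Our results concern the fluid model with constant delays. We prove no convergence rate, and the constants, particularly in (8), are not optimized. With $\gamma_l=1/c_l$ and unrestricted peak rates, we prove only local convergence. Global convergence in that case, and time-varying delays, are left open.

## A Proof of Lemma 1: Inconsistency of Memoryless Sources

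For a lone source, the linearization is $\dot p(t)=-m(T)k\,p(t-T)$. It is unstable when $m(T)kT>\pi/2$ [16]. Hence $m(T_2)\to0$ as $T_2\to\infty$.

With two sources, $x_r=Xe^{-m(T_r)kp}$ at equilibrium and $x_2\le c$. Therefore
$$
x_1/X=(x_2/X)^{m(T_1)/m(T_2)}\le(c/X)^{m(T_1)/m(T_2)}\to0.\qquad\square
$$

## B Proof of Theorem 1: Convergence to the Surrogate Optimum

### B.1 Preliminaries

Let $\mathcal C$ be the class of Lipschitz functions on $\mathbb R$ that vanish on $(-\infty,-1]$. Write $\int^\tau$ for integration over $t\le\tau$, and use the unitary Fourier transform. For $Z$ and $\nu$ as in Assumption 2, and $g\in\mathcal C$, put
$$(Zg)(t)=\int_0^\infty\big(g(t)-g(t-s)\big)\nu(s)\,ds.$$
The choice $\nu(s)=\alpha s^{-1-\alpha}/\Gamma(1-\alpha)$ has symbol $s^\alpha$ and defines the fractional derivative $\partial^\alpha$. Integration by parts gives $\partial^\alpha g=Ig'$, where $I$ is convolution with $t^{-\alpha}\mathbf 1_{t>0}/\Gamma(1-\alpha)$.

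For $w\in L^1\cap L^\infty$, define
$$\|w\|_*^2=\int|\omega|^{\alpha-1}|\hat w|^2\,d\omega.$$
Splitting at $|\omega|=1$ shows that $\|w\|_*\le C_\alpha(\|w\|_1+\|w\|_\infty)$.

**Lemma 2.**

*(a) For real $v,w\in L^1\cap L^\infty$,*
$$\int(Iv)w\,dt=\int(i\omega)^{\alpha-1}\hat v\,\overline{\hat w}\,d\omega.$$
*In particular, $|\int(Iv)w|\le\|v\|_*\|w\|_*$ and $\int(Iv)v=\sigma\|v\|_*^2$.*

*(b) Let $u\in\mathcal C$ and $\varphi=B(u)$, where $B$ is nondecreasing and $K$-Lipschitz with $B(0)=0$. Put $\varphi^\tau=\varphi\mathbf 1_{t\le\tau}$. Then*
$$\int^\tau\varphi\,Zu\,dt\ge\frac1K\int\operatorname{Re}Z(i\omega)\,|\widehat{\varphi^\tau}|^2\,d\omega.$$

*Proof.* (a) Multiply the kernel of $I$ by $e^{-\varepsilon t}$, which changes its symbol to $(\varepsilon+i\omega)^{\alpha-1}$. Apply Plancherel's theorem and let $\varepsilon\to0$ by dominated convergence. Finally, $\operatorname{Re}(i\omega)^{\alpha-1}=\sigma|\omega|^{\alpha-1}$.

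(b) This is the argument of [15]. The function $A(u)=u-B(u)/K$ is nondecreasing. Hence $\Phi(u)=\int_0^uB\,dA$ is nonnegative, and
$$B(u_1)\big(A(u_1)-A(u_2)\big)\ge\Phi(u_1)-\Phi(u_2).$$
Take $u_1=u(t)$ and $u_2=u(t-s)$, and integrate over $t\le\tau$. The right side becomes $\int_{\tau-s}^\tau\Phi(u(t))\,dt\ge0$. Thus
$$
\int^\tau\varphi(t)\big(u(t)-u(t-s)\big)dt\ge\frac1K\int^\tau\varphi(t)\big(\varphi(t)-\varphi(t-s)\big)dt=\frac1K\int(1-\cos\omega s)|\widehat{\varphi^\tau}|^2d\omega.
$$
Integrate against $\nu(s)\,ds$. $\square$

### B.2 Separating the Initial History

Replacing $U_r$ by $U_r/m_r$, $a_r$ by $a_r/m_r$ and $k_r$ by $m_rk_r$ reduces the theorem to $m_r=1$, so that $\tilde x=x^*$. The demand $D_r$ is Lipschitz with constant $K_r=k_rX_r$.

Fix a multiplier vector $p^*$, with route prices $q^*$ and loads $y^*$, and put $z_l^*=c_l-y_l^*$. Let
$$\eta=\max_l\sup_{t\le0}|p_l(t)-p_l^*|.$$
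Below, constants $C$ may depend on the network, the demands and the kernels, but not on the history or on the horizon $\tau$.

Define
$$
g_l(t)=\begin{cases}p_l(t)-p_l^*,&t\ge0,\\(1+t)_+\,(p_l(0)-p_l^*),&t<0,\end{cases}
$$
$$
Q_r(t)=\sum_{l\in r}g_l(t-b_{lr}),\qquad u_r=a_r*Q_r,\qquad\varphi_r=x_r^*-D_r(q_r^*+u_r).
$$
We have $g_l\ge-p_l^*$ everywhere and $|\varphi_r|\le X_r$. Since rates are bounded, all these functions belong to $\mathcal C$, with Lipschitz constants at most $C(1+\eta)$.

The functions $q_r-q_r^*$ and $Q_r$ agree for $t\ge T_r$ and differ by at most $2M_r\eta$ elsewhere. Hence
$$
|x_r(t)-x_r^*+\varphi_r(t)|\le C\eta\;a_r\big([t-T_r,\infty)\big). \tag{9}
$$
Consequently, for almost every real $t$,
$$
g_l'(t)/\gamma_l+(z_l^*-z_l(t))\mathbf 1_{t\ge0}=-\sum_{r\ni l}\varphi_r(t-f_{lr})+e_l(t), \tag{10}
$$
with $\|e_l\|_1+\|e_l\|_\infty\le C\eta$. For $t\ge0$, this follows from (2), (9) and the finite first moment of $a_r$. On $[-1,0)$ all terms are $O(\eta)$, and before $-1$ they vanish.

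### B.3 Bounding the Link Terms

Fix $\tau>0$. Put $v_l=g_l'\mathbf 1_{t\le\tau}$ and $P_l=Iv_l$. Then $P_l=\partial^\alpha g_l$ up to time $\tau$. We multiply (10) by $P_l$ and integrate over $t\le\tau$, taking the terms in order.

- By Lemma 2(a), the derivative term gives $\sigma\|v_l\|_*^2/\gamma_l$.
- If $z_l^*>0$, then $p_l^*=0$ and $g_l\ge0$. So $z_l^*\int_0^\tau P_l=z_l^*\big(Ig_l(\tau)-Ig_l(0)\big)\ge-C\eta$.
- If $z_l(t)>0$, then $g_l(t)=-p_l^*$ is a global minimum of $g_l$. So $\partial^\alpha g_l(t)\le0$ and $-z_lP_l\ge0$.
- We extend $\int^\tau P_l(t)\varphi_r(t-f_{lr})\,dt$ to $t\le\tau+f_{lr}$. By Lemma 2(a), this changes it by at most $C\delta(\tau)\|v_l\|_*$, where $\delta(\tau)=\max_r\sup_{[\tau-T_r,\tau]}|\varphi_r|$.
- The term containing $e_l$ is at most $C\eta\|v_l\|_*$.

Put $V=\sum_l\sigma\|v_l\|_*^2/\gamma_l$. Summing over links gives
$$
V\le-\sum_r\sum_{l\in r}\int P_l(t+f_{lr})\varphi_r^\tau(t)\,dt+C(\eta+\delta(\tau))\sqrt V+C\eta. \tag{11}
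$$

### B.4 Bounding the Source Terms

By (4), the functions $Z_ru_r$ and $\partial^\alpha Q_r$ have the same Laplace transform, so they are equal. Lemma 2(b) gives
$$
\sum_{l\in r}\int P_l(t-b_{lr})\varphi_r^\tau(t)\,dt=\int^\tau\varphi_rZ_ru_r\,dt\ge S_r, \tag{12}
$$
where
$$S_r=\frac1{K_r}\int\operatorname{Re}Z_r(i\omega)\,|\widehat{\varphi_r^\tau}|^2\,d\omega.$$
Let $S=\sum_rS_r$. Combining (11) and (12),
$$
V+S\le\sum_rR_r+C(\eta+\delta(\tau))\sqrt V+C\eta, \tag{13}
$$
where
$$R_r=\sum_{l\in r}\int\big(P_l(t-b_{lr})-P_l(t+f_{lr})\big)\varphi_r^\tau(t)\,dt.$$

### B.5 Bounding the Delay Terms

Since $f_{lr}+b_{lr}=T_r$, Lemma 2(a) gives
$$
|R_r|\le\int|\omega|^{\alpha-1}\,|1-e^{i\omega T_r}|\,\Big(\sum_{l\in r}|\hat v_l|\Big)|\widehat{\varphi_r^\tau}|\,d\omega.
$$
The inequality $|1-e^{iy}|^2\le2|y|\min(1,|y|)$ and (5) imply
$$|1-e^{i\omega T_r}|^2\le\frac{2T_r}{\lambda_r}\,|\omega|^{1-\alpha}\operatorname{Re}Z_r(i\omega).$$
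By Cauchy–Schwarz and the identity $M_rK_rT_r=X_rG_r$,
$$
|R_r|\le\sqrt{S_r}\,\Big(\frac{2X_rG_r}{\lambda_r}\sum_{l\in r}\|v_l\|_*^2\Big)^{1/2}.
$$
Choose $\kappa<1$ such that the left side of (6) is at most $2\sigma\kappa^2$ for every link. A second application of Cauchy–Schwarz yields
$$\sum_r|R_r|\le2\kappa\sqrt{SV}\le\kappa(V+S).$$

### B.6 Final Result

Substituting into (13) and absorbing the term in $\sqrt V$, we obtain
$$S\le C\big((\eta+\delta(\tau))^2+\eta\big).$$
We also have $\operatorname{Re}Z_r(i\omega)\ge|\omega|^\alpha/C$. Near zero this follows from (4), because $H_r$ is continuous and $H_r(0)=1$. Elsewhere it follows from (5).

The one-dimensional Sobolev inequality states that $\|w\|_{2/(1-\alpha)}^2\le C\int|\omega|^\alpha|\hat w|^2d\omega$. Therefore
$$
\|\varphi_r^\tau\|_{2/(1-\alpha)}^2\le C\big((\eta+\delta(\tau))^2+\eta\big). \tag{14}
$$
Since $\delta(\tau)\le\max_rX_r$, this bound is uniform in $\tau$. Thus $\varphi_r\in L^{2/(1-\alpha)}$. A Lipschitz function in this space tends to zero at infinity, so (9) gives $x(t)\to x^*$.

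It follows that $\delta(\tau)\to0$. Letting $\tau\to\infty$ in (14) now gives $\|\varphi_r\|_{2/(1-\alpha)}^2\le C(\eta^2+\eta)$. The Lipschitz constants are bounded for $\eta\le1$, so $\|\varphi_r\|_\infty\to0$ as $\eta\to0$. Together with (9), this proves the second claim. $\square$

## C Proof of Theorem 2: Convergence of NPA

**Checking the Kernel.** The normalized kernel proportional to $t^{\beta-1}e^{-t/\theta}$ has $H(s)=(1+\theta s)^{-\beta}$. Take $\alpha=(1-\beta)/2$ and $Z(s)=s^\alpha(1+\theta s)^\beta$.

We use the following fact [17, Theorem 6.2]. Suppose a nonnegative function on $(0,\infty)$ has a finite limit at zero and extends analytically to $\mathbb C\setminus(-\infty,0]$, with nonnegative imaginary part on the upper half-plane. Then it equals
$$A_0+A_1s+\int_0^\infty(1-e^{-st})\nu(t)\,dt,$$
with $A_0,A_1,\nu\ge0$ and $\int\min(1,t)\nu(t)\,dt<\infty$.

Our $Z$ qualifies because $\alpha+\beta<1$. Since $Z(0)=0$ and $Z(s)/s\to0$ at infinity, $A_0=A_1=0$. This gives (4).

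On the imaginary axis, $|\arg Z|\le\pi(\alpha+\beta)/2=\pi/2-\pi\alpha/2$. Hence $\operatorname{Re}Z(i\omega)\ge\sigma|\omega|^\alpha(\theta|\omega|)^\beta$, and (5) holds with $\lambda=\sigma(\theta/T)^\beta$.

**Part (ii).** The choice of $\theta_r$ gives $G_r/\lambda_r<\sigma$. For $\beta=1/2$, this is the inequality $7\sin^2(\pi/8)>1$. So (6) holds with $m_r=1$, and Theorem 1 applies.

**Part (i).** Keep the kernels, and lower each peak rate to $X_r'=\min(X_r,2x_r^*)$. The demand becomes $\min(D_r,2x_r^*)$, which satisfies Assumption 1 with the same $k_r$. The optimum is still $x^*$, and $p^*$ is still a multiplier vector.

Since $\gamma_l\sum_{r\ni l}X_r'\le2$, Theorem 1 applies to the modified network. For histories close enough to $p^*$, its rates stay within $\varepsilon$ of $x^*$, stay strictly below $2x_r^*$, and converge to $x^*$. This trajectory also solves the original system. Uniqueness completes the proof. $\square$

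## D Proof of Theorem 3: The Finite-State Rule

Rule (8) has $H=1/(1+\Lambda)$, where
$$\Lambda(s)=\sum_{j=0}^Jd_j\frac{\theta_js}{1+\theta_js}.$$
With $d=\sum_jd_j$,
$$
H(s)=\frac1{1+d}\sum_{n\ge0}\Big(\frac1{1+d}\sum_j\frac{d_j}{1+\theta_js}\Big)^n.
$$
Thus the kernel is the law of a geometric sum of mixtures of exponential variables. It is a probability measure with a finite mean. We verify Assumption 2 with $\alpha=1/150$.

**Positivity of $\nu$.** The function $s^\alpha/(1+s)$ is the Laplace transform of
$$\frac1{\Gamma(1-\alpha)}\Big(t^{-\alpha}-e^{-t}\int_0^tu^{-\alpha}e^u\,du\Big).$$
Integrating by parts and expanding $e^u$ gives
$$
\frac{s^{1+\alpha}}{1+s}=\int_0^\infty(1-e^{-st})\frac{t^{-1-\alpha}\rho(t)}{\Gamma(1-\alpha)}\,dt,\qquad
\rho(t)=\alpha+te^{-t}-\alpha e^{-t}\sum_{n\ge1}\frac{t^{n+1}}{n!\,(n-\alpha)}.
$$
For $n\ge1$,
$$\frac1{n!\,(n-\alpha)}\le\frac1{(n+1)!}+\frac{3.1}{(n+2)!}.$$
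Also $e^{-t}\sum_{n\ge3}t^n/n!\le\min(1,t^3/6)$. So $\rho$ is bounded, and
$$
\rho(t)\ge te^{-t}-3.1\,\alpha\min(1/t,\;t^2/6). \tag{15}
$$
By scaling, $Z=s^\alpha(1+\Lambda)$ has the required integral form, with
$$\Gamma(1-\alpha)\,t^{1+\alpha}\nu(t)=\alpha+\sum_jd_j\rho(t_j),\qquad t_j=t/\theta_j.$$

If $t_J\ge1$, then $\sum_jd_j/t_j\le2d_J=1/4$, and (15) gives $\nu(t)\ge0$.

Otherwise, let $j_0$ be the smallest index with $t_{j_0}<1$, and put $w=d_{j_0}t_{j_0}$. Then $\sum_{j\ge j_0}d_jt_j^2/6\le w$. If $j_0>0$, then $t_{j_0}\ge1/4$ and
$$\sum_{j<j_0}d_j/t_j\le d_{j_0}/t_{j_0}\le16w.$$
The negative terms from (15) therefore total at most $17\cdot3.1\,\alpha w<w/e$. The positive term with index $j_0$ is at least $w/e$. Hence $\nu(t)\ge0$.

**Damping.** Let $\omega>0$ and $\omega_j=\theta_j\omega$. At $s=i\omega$,
$$
\operatorname{Re}\Lambda=\sum_j\frac{d_j\omega_j^2}{1+\omega_j^2},\qquad\operatorname{Im}\Lambda=\sum_j\frac{d_j\omega_j}{1+\omega_j^2}.
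$$
Indices with $\omega_j\ge1/4$ contribute at most $4\operatorname{Re}\Lambda$ to $\operatorname{Im}\Lambda$. If other indices exist and $j_1$ is the largest of them, they contribute at most $2d_{j_1}\omega_{j_1}$. For $j_1=J$, this is less than 1. For $j_1<J$, it equals $d_{j_1+1}\omega_{j_1+1}$, which is at most $\frac{17}4\operatorname{Re}\Lambda$ because $\omega_{j_1+1}\in[1/4,1)$. In all cases,
$$\operatorname{Im}\Lambda\le9(1+\operatorname{Re}\Lambda).$$

The term $j=0$ gives $\operatorname{Re}\Lambda\ge d_0/2$ when $\omega T_r\ge1$, and $\operatorname{Im}\Lambda\ge d_0\omega T_r/2$ otherwise. So $1+\operatorname{Re}\Lambda\ge d_0\min(1,\omega T_r)/18$. It follows that
$$
\operatorname{Re}Z(i\omega)\ge\omega^\alpha\Big(\cos\frac\pi{300}-9\sin\frac\pi{300}\Big)(1+\operatorname{Re}\Lambda)\ge\frac{d_0}{20}\,\omega^\alpha\min(1,\omega T_r).
$$
Thus (5) holds with $\lambda_r=2^J/160$, and $G_r/\lambda_r\le160/2^{14}<\sin(\pi/300)=\sigma$. The last two steps of Appendix C now apply unchanged. $\square$

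## E Proof of Theorem 4: The Lower Bound

Put $L_G(s)=G\,h_G(s)e^{-s}/s$. If the two sources occupy fractions $\mu_1,\mu_2$ of the capacity at equilibrium, the characteristic equation is
$$
1+\mu_1L_{G_1}(sT_1)+\mu_2L_{G_2}(sT_2)=0. \tag{16}
$$
Any $\mu_1,\mu_2\ge0$ with $0<\mu_1+\mu_2\le1$ can be realized by choosing the peak rates and the cross traffic. Fix $G$, and write $h=h_G$, $L=L_G$, $F=1+L$ and $n=\deg h$.

**A Uniform Phase Bound.** On the open right half-plane, $F$ avoids $(-\infty,0]$. Otherwise (16) would hold with $G_1=G$, $T_1=1$, $\mu_1=-1/L(s)$ and $\mu_2=0$. Hence $\arg F$ is a bounded harmonic function there.

As $\omega\to\infty$, the argument of $h_1(i\omega)/(i\omega)$ converges while $e^{-i\omega}$ keeps rotating. So there are $\omega_\pm>0$ for which $w_\pm=1+L_1(i\omega_\pm)$ satisfy $\pm\operatorname{Im}w_\pm>0$. Let $\delta=\min_\pm|\arg w_\pm|\in(0,\pi)$. This number depends only on $h_1$.

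Suppose $\arg F(i\omega)\in(-\pi,-\pi+\delta)$ for some $\omega>0$. Then zero is interior to the triangle with vertices $1$, $F(i\omega)$ and $w_+$. Take $G_2=1$ and $T_2=\omega_+/\omega$. For $s$ near $i\omega$ with $\operatorname{Re}s>0$, zero remains a convex combination of $1$, $F(s)$ and $1+L_1(sT_2)$. This gives a forbidden root of (16). The same argument with $w_-$ excludes $\arg F(i\omega)\in(\pi-\delta,\pi)$.

The function $\operatorname{Im}F(i\omega)$ is real analytic for $\omega>0$ and not identically zero, so its zeros are isolated. By conjugate symmetry, $|\arg F|\le\pi-\delta$ almost everywhere on the imaginary axis. The Poisson formula extends this bound to the half-plane.

Put $\varepsilon=2\delta/(3\pi)$. Then $F^{1/(2-3\varepsilon)}$ maps the right half-plane into itself and is positive on the positive axis. The Schwarz–Pick lemma gives
$$
|sF'(s)/F(s)|\le2-3\varepsilon\qquad(s>0). \tag{17}
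$$

**Counting Poles and Zeros.** On the positive axis, $L$ tends to $+\infty$ at zero and to zero at infinity. Let $s_0$ be the first point where $L=2/\varepsilon$. On $(0,s_0)$, we have $h>0$, and (17) gives $|sL'/L|\le2-2\varepsilon$. Writing $\psi=sh'/h$, we obtain
$$
\psi(s)\ge s-1+2\varepsilon\qquad(0<s<s_0). \tag{18}
$$
Since $h(0)=1$, the definition of $s_0$ also gives
$$
\log\frac{\varepsilon G}2=\log s_0+\int_0^{s_0}\big(s-\psi(s)\big)\frac{ds}s. \tag{19}
$$

Now $\psi(s)=\sum_\zeta\pm\,s/(s-\zeta)$, where $\zeta$ runs over the at most $n$ zeros (sign $+$) and $n$ poles (sign $-$) of $h$. Define
$$E(s)=2\sum_\zeta\min(s/|\zeta|,\;|\zeta|/s),\qquad\text{so that}\qquad\int_0^\infty E(s)\frac{ds}s\le8n.$$

If $E(s)<\varepsilon$, each fraction $s/(s-\zeta)$ is within $2\min(s/|\zeta|,|\zeta|/s)$ of 0 or 1. Hence $\psi(s)$ is within $E(s)$ of an integer that is at most $n$. For $s<s_0$, (18) forces this integer to be nonnegative and forces $s\le n+1$. In particular, $s-\psi(s)\le s+E(s)$.

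If instead $E(s)\ge\varepsilon$, then (18) gives $s-\psi(s)\le1\le E(s)/\varepsilon$. Thus, throughout $(0,s_0)$,
$$s-\psi(s)\le s\,\mathbf 1_{s\le n+1}+E(s)/\varepsilon.$$
Moreover, $E\ge\varepsilon$ on $(n+1,s_0)$, so $\log s_0\le\log(n+1)+8n/\varepsilon$. Substituting both bounds into (19),
$$
\log\frac{\varepsilon G}2\le\log(n+1)+(n+1)+\frac{16n}\varepsilon\le1+\Big(2+\frac{16}\varepsilon\Big)n.
$$
This proves the theorem. $\square$
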